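\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rb}{rb}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf FINITE REDUCTION UNDER THE CHIP FOR ALMOST ALL LINEAR
PERTURBATIONS OF PROGRAMS WITH COUNTABLY MANY PROX-REGULAR OR
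DEFINABLE CONSTRAINTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We consider the minimization of
$\ph(x)-\la v,x\ra$ on $\R^n$ under countably many constraints
$f_i(x)\in\Theta_i$. Here $\ph$ is locally Lipschitz, the mappings $f_i$ are
$C^{1,1}$, and each of the closed sets $\Theta_i$ and $\epi\ph$ is prox-regular
or definable (for instance, semialgebraic). For almost every $v$, every local
minimizer at which the conical hull intersection property (CHIP) holds is a
local minimizer, with quadratic growth, of an exact penalty function built from
finitely many constraints. It satisfies the Karush--Kuhn--Tucker conditions with
at most $n$ multipliers and no closure operation. If all the sets are
prox-regular, then $n$ constraints suffice for the penalty function as well. No
normal qualification or closedness condition is imposed. The reduction can fail
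for an open set of vectors $v$ if the system is uncountable, or if the mappings
are only $C^{1,\alpha}$ with $\alpha<1$.}

\section{Introduction}

Two questions are basic in semi-infinite programming (SIP). Does a solution have
Lagrange multipliers carried by finitely many constraints? Is it already a
solution of a problem with finitely many of the constraints? For convex programs
in $\R^n$, under compactness and Slater-type assumptions, Helly's theorem
answers both questions with $n$ constraints \cite{Bor,Lev}. For smooth nonconvex
programs over compact index sets there is the classical local reduction
\cite{HK}. It requires nondegeneracy assumptions, and it produces new implicit
constraints instead of selecting some of the given ones.

Mordukhovich and Phan \cite{MP1,MP2} opened a tangential approach to
{\em countable} systems of closed nonconvex sets $\Omega_i\subset\R^n$, with no
compactness at all. Its central hypothesis is the conical hull intersection
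property (CHIP), by which the tangent cone to the intersection is the
intersection of the tangent cones. They proved in \cite[Theorem~4.2]{MP2} that a
local minimizer $\ox$ of a Lipschitz function $\ph$ on $\bigcap_i\Omega_i$
satisfies
\begin{equation}\label{mp}
0\in\partial\ph(\ox)+\cl\Big\{\sum_{i\in I}x_i^*\;\Big|\;
x_i^*\in N(\ox;\Omega_i),\ I\subset\N\text{ finite}\Big\}
\end{equation}
under the CHIP, a normal qualification condition, and normal regularity of the
feasible set. To remove the closure they assume that the set in braces is
closed. Later results on nonconvex systems \cite{MN,MPA,WTY} also rest on
further hypotheses, such as Mangasarian--Fromovitz, Farkas--Minkowski, normal
qualification, or subtransversality conditions. For a prescribed cost some such
hypothesis is unavoidable, since the CHIP does not yield multipliers even for
two convex sets \cite{BBT}.

We show that for a large class of nonconvex data the CHIP alone answers
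{\em both} questions for almost all costs. Consider the family of problems
\begin{equation}\label{P}
\text{minimize }\ \ph_v(x):=\ph(x)-\la v,x\ra\ \text{ subject to }\
f_i(x)\in\Theta_i,\quad i\in\N,
\end{equation}
where $\ph$ is locally Lipschitz, the mappings $f_i$ are $C^{1,1}$, and each of
the sets $\Theta_i$ and $\epi\ph$ is prox-regular or definable in an o-minimal
structure. This covers smooth equations and inequalities as well as convex,
semidefinite, complementarity, sparsity, and rank constraints. Nothing is
assumed uniformly in $i$. Thus the feasible set can be any closed set, since
every closed set is a countable intersection of complements of open balls.

The main result, Theorem~\ref{main}, says that for almost every $v$ and every
local minimizer $\ox$ of \eqref{P} at which the CHIP holds, there are a
{\em finite} set $I\subset\N$ and numbers $K,c>0$ such that
\begin{equation}\label{growth}
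\ph_v(x)+K\sum_{i\in I}\dist\big(f_i(x);\Theta_i\big)\ge
\ph_v(\ox)+c\|x-\ox\|^2\quad\text{for all }x\text{ near }\ox .
\end{equation}
The multiplier rule then holds without closure. For prox-regular data one can
take $|I|\le n$, which is a nonconvex counterpart of the Helly-type reduction.
The theorem is in fact a characterization: for almost every $v$, a local
minimizer satisfies \eqref{growth} if and only if it is stationary for the
tangential approximation of the problem. Countability is essential. For an
uncountable semialgebraic system with the CHIP at every point, multipliers can
fail to exist for almost every $v$.

Earlier genericity theorems have a different scope. Spingarn and Rockafellar
\cite{SR} and Drusvyatskiy, Ioffe, and Lewis \cite{DIL} treat finitely many
smooth or semialgebraic constraints, and they obtain multipliers by perturbing
the constraints as well as the cost. Barbet, Dambrine, Daniilidis, and Rifford
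\cite{BDDR} obtain multipliers for almost all constraint levels when the index
set is countable and compact. The closest antecedent of our method is the
theorem of Drusvyatskiy and Lewis \cite{DL}, based on work of Larman \cite{Lar},
that almost all linear perturbations of a convex function are nondegenerate. For
convex costs and convex sets, the removal of the closure for almost all $v$
follows readily from it and \cite[Theorem~3.2]{MP2}. Without convexity two
difficulties remain. Sums of normal cones need not be convex, and multipliers do
not imply minimality for the subproblem that carries them.

Section~2 collects the tools and describes the class of sets. Section~3
contains two theorems on arbitrary lower semicontinuous functions, one for each
of these difficulties. Section~4 derives an exact representation of almost all
proximal normals to countable intersections. Section~5 presents the main
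theorem, its consequences for SIP, and examples that test its assumptions.

Our notation follows \cite{RW}. We write $\delta_\Omega$ for the indicator
function of $\Omega$, $P_W$ for the orthogonal projector onto a subspace $W$,
and $\rb C$ for the relative boundary of a convex set $C$. A star denotes the
polar of a cone, the adjoint of a matrix, or the conjugate of a function. A
mapping is $C^{1,1}$ if its derivative is locally Lipschitz. The words ``null''
and ``almost every'' refer to Lebesgue measure. A ball or box is
{\em rational} if it is given by rational data.

\section{Preliminaries from Variational Analysis and Measure Theory}

Let $F\colon\R^n\to(-\infty,\infty]$ be lower semicontinuous (l.s.c.) and finite
at $x$. Its {\em proximal subdifferential} $\partial_PF(x)$ is the convex set of
all $v$ for which there is $\rho\ge0$ with
\[
F(y)\ge F(x)+\la v,y-x\ra-\rho\|y-x\|^2\quad\text{for all }y\text{ near }x .
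\]
For a closed set $\Theta$ and $z\in\Theta$, the {\em proximal normal cone} is
$N_P(z;\Theta):=\partial_P\delta_\Theta(z)$. The {\em limiting normal cone}
$N(z;\Theta)$ consists of the limits of proximal normals at points of $\Theta$
tending to $z$. The {\em limiting subdifferential} is
$\partial F(x):=\{v\mid(v,-1)\in N((x,F(x));\epi F)\}$. The {\em tangent cone}
is the outer limit $T(z;\Theta):=\Limsup_{t\downarrow0}(\Theta-z)/t$. By
\cite[8.53 and 6.27]{RW},
\begin{equation}\label{dT}
\dist\big(u;T(z;\Theta)\big)=\liminf_{t\downarrow0}\frac{\dist(z+tu;\Theta)}{t}
\end{equation}
and
\begin{equation}\label{tne}
N\big(0;T(z;\Theta)\big)\subset N(z;\Theta).
\end{equation}

A closed set $\Theta$ is {\em prox-regular} if each of its points has a
neighborhood $U$ and a constant $\rho$ such that
\begin{equation}\label{pr}
\la w,z'-z\ra\le\rho\|w\|\,\|z'-z\|^2\quad\text{for all }
z,z'\in\Theta\cap U,\ w\in N(z;\Theta).
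\end{equation}
Then $N(z;\Theta)=N_P(z;\Theta)$ and $T(z;\Theta)=N(z;\Theta)^*$, and the lower
limit in \eqref{dT} is a limit \cite[6.29, 6.30]{RW}. Closed convex sets and
epigraphs of $C^{1,1}$ functions are prox-regular. A set is {\em definable} if
it belongs to some o-minimal structure on the real field \cite{vdD,DM}.
Semialgebraic sets are the basic example.

\begin{Definition}{\bf (admissible sets).} A closed subset of a Euclidean space
is {\sc admissible} if it is prox-regular or definable.
\end{Definition}

The next lemma contains everything we need about admissible sets. In the
definable case it rests on a generic property close to Hironaka's normal
pseudo-flatness \cite{Hir}.

\begin{Lemma}\label{adm}{\bf (tangential approximation of admissible sets).}
Let $\Theta\subset\R^d$ be admissible. Then the lower limit in \eqref{dT} is
always a limit. Moreover, there is a finite family $\mathcal S(\Theta)$ of
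closed subsets of $\Theta$ such that every $z\in\Theta$ belongs to some
$S\in\mathcal S(\Theta)$ with the following properties, where $T:=T(z;\Theta)$
and $W:=\spn N_P(z;S)$.

{\bf (a)} $T+W^\perp=T$.

{\bf (b)} For every $\ve\in(0,1]$ there is $C>0$ such that
\[
\dist(z'-z;T)\le2\dist(z';\Theta)+\ve\|P_W(z'-z)\|+C\|z'-z\|^2
\quad\text{for all }z'\in\R^d\text{ near }z .
\]
\end{Lemma}
{\bf Proof.} It suffices to prove (b) for $z'\in\Theta$. The general case
follows by passing to a nearest point $z''\in\Theta$ to $z'$, for which
$\|z''-z\|\le2\|z'-z\|$.

If $\Theta$ is prox-regular, take $\mathcal S(\Theta):=\{\Theta\}$. The
equality $T=N(z;\Theta)^*$ gives (a). Together with \eqref{pr} it also gives,
for $z'\in\Theta$ near $z$,
\[
\dist(z'-z;T)=\max\big\{\la w,z'-z\ra\;\big|\;w\in N(z;\Theta),\ \|w\|\le1\big\}
\le\rho\|z'-z\|^2 .
\]

Now let $\Theta$ be definable. The quotient in \eqref{dT} is a bounded definable
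function of $t$, so it has a limit. For a nonempty definable set
$X\subset\Theta$ put
\[
Y:=\{(s,u,t)\mid s\in X,\ t>0,\ s+tu\in\Theta\},\qquad
X':=\{s\in X\mid(\cl Y)_s\ne\cl(Y_s)\},
\]
where the subscript denotes the fiber over $s$. We claim that $\dim X'<\dim X$.
For a rational open box $V\subset\R^{d+1}$ let
$X_V:=\{s\in X\mid Y_s\cap V\ne\emptyset\}$. If $s\in X'$, then some such box
meets $(\cl Y)_s$ and misses $Y_s$, so that $s\in(\cl X_V)\setminus X_V$. Each
of these countably many frontiers has dimension less than $\dim X$
\cite[Chapter~4]{vdD}. Hence the definable set $X'$ has zero Hausdorff measure
in dimension $\dim X$, and the claim follows.

Start with $X=\Theta$, split $X\setminus X'$ into finitely many $C^2$ cells
\cite{DM}, and repeat with $X'$ in place of $X$. This partitions $\Theta$ into
finitely many embedded $C^2$ manifolds $M$. Comparing the fibers at $t=0$ shows
that
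\begin{equation}\label{flat}
\Limsup_{s\to z,\ s\in M,\ t\downarrow0}\frac{\Theta-s}{t}=T(z;\Theta)
\quad\text{for all }z\in M .
\end{equation}
Let $\mathcal S(\Theta)$ consist of the closures of these manifolds. For
$z\in M$ the set $S:=\cl M$ coincides with $M$ near $z$, so $W^\perp$ is the
tangent space to $M$ at $z$. For small $\tau\in W^\perp$ there is thus a point
$s(\tau)=z+\tau+O(\|\tau\|^2)$ in $M$.

To check (a), let $(z_j-z)/t_j\to u$ with $z_j\in\Theta$ and $t_j\downarrow0$,
and let $\tau\in W^\perp$. Then $(z_j-s(-t_j\tau))/t_j\to u+\tau$, and
$u+\tau\in T$ by \eqref{flat}.

To check (b), take $z'\in\Theta$ near $z$ and put $\tau:=P_{W^\perp}(z'-z)$ and
\[
e:=z'-s(\tau)=P_W(z'-z)+O(\|z'-z\|^2).
\]
If $e\ne0$, then $e/\|e\|\in(\Theta-s(\tau))/\|e\|$. By \eqref{flat} and the
compactness of the unit sphere, $\dist(e;T)\le\ve\|e\|$ when $z'$ is close
enough to $z$. Using (a) we get
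\[
\dist(z'-z;T)=\dist\big(P_W(z'-z);T\big)\le\ve\|e\|+O(\|z'-z\|^2),
\]
which gives (b). \qed

We use three standard facts about Lipschitz mappings from $\R^n$ to $\R^n$
\cite[Chapters~2 and~3]{EG}. They send null sets to null sets. Two of them are
differentiable, with equal derivatives, at almost every point where they
coincide. The points at which the derivative exists and is singular have a null
image. We also use the following result of Drusvyatskiy and Lewis \cite{DL}.

\begin{Theorem}\label{larman}{\bf (relative boundaries of convex
subdifferentials).} For every convex function $\gamma\colon\R^n\to\R$ the set
$\bigcup_{x\in\R^n}\rb\partial\gamma(x)$ is null.
\end{Theorem}

\section{Generic Properties of Proximal Subgradients}

Both theorems of this section concern arbitrary proper l.s.c.\ functions
$F\colon\R^n\to(-\infty,\infty]$. In the proofs we may assume that $F$ is
bounded below. Indeed, the assertions are local in $x$, and near each point of
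its domain $F$ coincides with one of the countably many functions
$\max\{F,-l\}$, $l\in\N$.

For such $F$ and $k\in\N$, let $\partial_kF(x)$ be the set of all $v$ with
\[
F(y)\ge F(x)+\la v,y-x\ra-\tfrac k2\|y-x\|^2\quad\text{for all }y\in\R^n .
\]
These convex sets increase with $k$, and their union is $\partial_PF(x)$ because
$F$ is bounded below. Put
\[
F_k:=\big(F+\tfrac k2\|\cdot\|^2\big)^{**}+\tfrac12\|\cdot\|^2,\qquad
a_k:=\nabla F_k^*,\qquad \Phi_k(p):=p-(k+1)a_k(p).
\]
The function $F_k$ is proper, l.s.c., and strongly convex. Hence $F_k^*$ is
finite and differentiable, and $a_k$ and $\Phi_k$ are Lipschitz on $\R^n$. Also
$F_k\le F+\frac{k+1}2\|\cdot\|^2$. The inclusion $v\in\partial_kF(x)$ says that
$F+\frac k2\|\cdot\|^2$ has an affine minorant with slope $v+kx$ that is exact
at $x$. Therefore, whenever $\partial_kF(x)\ne\emptyset$,
\begin{equation}\label{conv}
F_k(x)=F(x)+\tfrac{k+1}2\|x\|^2,\qquad
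a_k^{-1}(x)=\partial F_k(x)=\partial_kF(x)+(k+1)x .
\end{equation}
In particular, $v\in\partial_kF(x)$ and $p=v+(k+1)x$ imply $a_k(p)=x$ and
$\Phi_k(p)=v$.

The first theorem says that a convex condition on subgradients is almost never
satisfied without room to spare. It is close in spirit to the disintegration
theorem of Caravenna and Daneri \cite{CD} for the faces of a convex function.
We derive it directly from Theorem~\ref{larman}.

\begin{Theorem}\label{int}{\bf (interiority of proximal subgradients).} Let $F$
be proper and l.s.c., and let $\Gamma\subset\R^n\times\R^n$ be a Borel set whose
sections $\Gamma(x):=\{v\mid(x,v)\in\Gamma\}$ are convex. Then for almost every
$v$ and for every $x$ with $v\in\Gamma(x)\cap\partial_PF(x)$, the set
$\Gamma(x)$ contains a neighborhood of $v$ in $\aff\partial_PF(x)$.
\end{Theorem}
{\bf Proof.} Fix $k$. The set $V_k:=\{p\mid(a_k(p),\Phi_k(p))\in\Gamma\}$ is
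Borel, so it contains compact sets $V_{kl}$, $l\in\N$, that cover it up to a
null set. Consider the countably many nonempty compact sets $C=V_{kl}\cup D$,
where $D$ is either empty or a closed rational ball. With each of them associate
the convex function
\[
\gamma_C(y):=\max_{q\in C}\big\{\la q,y\ra-F_k^*(q)\big\}.
\]
The maximizers of $\la\cdot,x\ra-F_k^*$ over $\R^n$ form the set $a_k^{-1}(x)$.
The formula for the subdifferential of a maximum thus gives
\begin{equation}\label{gam}
\partial\gamma_C(x)=\co\big(C\cap a_k^{-1}(x)\big)\quad\text{whenever }
C\cap a_k^{-1}(x)\ne\emptyset .
\end{equation}
Let $Z_k$ be the union of $V_k\setminus\bigcup_lV_{kl}$ and all the sets
$\rb\partial\gamma_C(y)$, $y\in\R^n$. It is null by Theorem~\ref{larman}, and
hence so is $Z:=\bigcup_k\Phi_k(Z_k)$.

Let $v\notin Z$ and $v\in\Gamma(x)\cap\partial_PF(x)$. Choose $k$ so large that
$v\in\partial_kF(x)$ and $\aff\partial_kF(x)=\aff\partial_PF(x)$. Put
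$p:=v+(k+1)x$ and $Q:=a_k^{-1}(x)$. Then $p\in V_k\setminus Z_k$, so
$p\in V_{kl}\cap Q$ for some $l$. By \eqref{gam} with $D=\emptyset$, the point
$p$ lies in the relative interior of $\co(V_{kl}\cap Q)$.

We claim that $\aff(V_{kl}\cap Q)=\aff Q$. Otherwise some affine function
vanishes on $V_{kl}\cap Q$ and is positive at a point $q\in Q$. It is then
positive on a closed rational ball $D$ containing $q$. On
$\co((V_{kl}\cup D)\cap Q)$ this function is nonconstant and attains its minimum
at $p$. Hence $p$ is a relative boundary point of that set, and \eqref{gam}
gives $p\in Z_k$, a contradiction.

So $\co(V_{kl}\cap Q)$ is a neighborhood of $p$ in $\aff Q$. By the definition
of $V_k$ and the convexity of $\Gamma(x)$, its translate by $-(k+1)x$ lies in
$\Gamma(x)$. In view of \eqref{conv}, this is the assertion. \qed

The second theorem transfers minimality from one function to another through a
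common proximal subgradient. No other relation between the functions is assumed.
The idea that curvatures agree almost everywhere on the common part of two
normal bundles is known in geometric measure theory; see Santilli \cite{San}.
Obtaining quadratic growth from second derivatives of the conjugate is also a
known device; cf.\ \cite{DIL}.

\begin{Theorem}\label{transfer}{\bf (transfer of minimality).} Let $F$ and $G$
be proper and l.s.c. Then the following holds for almost every $v$. If $x$ is a
local minimizer of $G-\la v,\cdot\ra$ with $G(x)<\infty$, and if
$v\in\partial_PF(x)$, then there is $c>0$ such that
\[
F(y)\ge F(x)+\la v,y-x\ra+c\|y-x\|^2\quad\text{for all }y\text{ near }x .
\]
\end{Theorem}
{\bf Proof.} For $k\in\N$ and a closed rational ball $B$ meeting the domain of
$G$, put
\[
b_{kB}:=\nabla\Big[(G+\delta_B)^{**}+\tfrac{k+1}2\|\cdot\|^2\Big]^* .
\]
This mapping is Lipschitz with constant $1/(k+1)$. Let $Z_{kB}$ be the null set
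of points $p$ at which $a_k(p)=b_{kB}(p)$ but the two mappings do not have a
common derivative. Let $Z_k'$ be the set of points at which $\Phi_k$ has a
singular derivative. The union $Z$ of all the sets $\Phi_k(Z_{kB})$ and
$\Phi_k(Z_k')$ is null.

Let $v\notin Z$, and let $x$ be as in the statement. Choose $k$ with
$v\in\partial_kF(x)$, and choose $B\ni x$ on which $x$ minimizes
$G-\la v,\cdot\ra$. Then $v\in\partial(G+\delta_B)^{**}(x)$. For $p:=v+(k+1)x$
we therefore have
\[
a_k(p)=x=b_{kB}(p),\qquad\Phi_k(p)=v .
\]
Since $v\notin Z$, the derivative $H:=\nabla a_k(p)=\nabla b_{kB}(p)$ exists,
and $1/(k+1)$ is not an eigenvalue of $H$. The matrix $H$ is symmetric, being
the second derivative of $F_k^*$ at $p$. The Lipschitz constant of $b_{kB}$
gives $\|H\|\le1/(k+1)$. Hence there is $\mu>k+1$ such that all eigenvalues of
$H$ are less than $1/\mu$. Taylor's formula yields
\[
F_k^*(p+q)\le F_k^*(p)+\la x,q\ra+\frac{\|q\|^2}{2\mu}\quad
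\text{for all small }q .
\]
Take $q=\mu(y-x)$ and use $F_k^*(p)=\la p,x\ra-F_k(x)$. For $y$ near $x$ we
obtain
\[
F_k(y)\ge\la p+q,y\ra-F_k^*(p+q)\ge F_k(x)+\la p,y-x\ra+\tfrac\mu2\|y-x\|^2 .
\]
Finally, $F_k\le F+\frac{k+1}2\|\cdot\|^2$ with equality at $x$. This gives the
assertion with $c=(\mu-k-1)/2$. \qed

\section{Normals to Countable Intersections of Sets}

From now on the constraints satisfy the following hypothesis.

\medskip\noindent{\bf (H)} For each $i\in\N$ the mapping
$f_i\colon\R^n\to\R^{d_i}$ is $C^{1,1}$ and the set $\Theta_i\subset\R^{d_i}$ is
admissible.

\medskip\noindent The two kinds of sets may be mixed, and different sets may be
definable in different structures. Finite systems are included by repeating a
constraint. Put
\[
\Omega:=\bigcap_{i=1}^\infty f_i^{-1}(\Theta_i),\qquad
r_i(x):=\dist\big(f_i(x);\Theta_i\big),
\]
and for $x\in\Omega$ define the {\em linearized cone}
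\[
\Lambda(x):=\big\{h\in\R^n\;\big|\;\nabla f_i(x)h\in T\big(f_i(x);\Theta_i\big)
\text{ for all }i\in\N\big\}.
\]

\begin{Definition}{\bf (CHIP for countable constraint systems).} The system has
the {\sc CHIP} at $x\in\Omega$ if $T(x;\Omega)=\Lambda(x)$.
\end{Definition}

When every $f_i$ is the identity, this is \cite[Definition~3.1]{MP2}. For smooth
inequalities it is the Abadie condition. The CHIP does not make a system locally
finite. For example, write a Cantor set in $\R$ as the intersection of the
complements of its complementary intervals. This system satisfies (H) and has
the CHIP everywhere, but no finite subsystem describes the set near any of its
points.

\begin{Theorem}\label{normals}{\bf (finite representation of almost all proximal
normals).} Assume {\rm(H)}. There is a null set $Z\subset\R^n$, invariant under
multiplication by positive numbers, with the following property. If $v\notin Z$,
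$x\in\Omega$, and $v\in N_P(x;\Omega)\cap\Lambda(x)^*$, then there are
$m,K\in\N$ such that
\begin{equation}\label{proxpen}
v\in\partial_P\Big(K\sum_{i=1}^mr_i\Big)(x)
\end{equation}
and
\begin{equation}\label{sum}
v=\sum_{i=1}^m\nabla f_i(x)^*w_i\quad\text{with}\quad
w_i\in N\big(0;T(f_i(x);\Theta_i)\big)\subset N\big(f_i(x);\Theta_i\big).
\end{equation}
If the CHIP holds at $x$, this applies to every $v\in N_P(x;\Omega)\setminus Z$.
\end{Theorem}
{\bf Proof.} The last assertion follows from
$N_P(x;\Omega)\subset T(x;\Omega)^*$. The vectors $v$ for which the main
assertion fails at some $x$ form a set invariant under positive multiples, so we
only have to show that this set is null. For $x\in\Omega$ put
\[
\Psi_m(x,h):=m\sum_{i=1}^m\dist\big(\nabla f_i(x)h;T(f_i(x);\Theta_i)\big).
\]
These functions are continuous and positively homogeneous in $h$, and they
increase with $m$. They vanish if $h\in\Lambda(x)$ and tend to infinity
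otherwise.

{\em Step 1: the exceptional set.} By \eqref{dT}, where $t$ may be taken
rational, $\Psi_m$ is a Borel function of $x$. By the compactness of the unit
sphere, $v\in\Lambda(x)^*$ if and only if for every $l\in\N$ there is $m\in\N$
such that
\[
\la v,h\ra\le\|h\|/l+\Psi_m(x,h)\quad\text{for all }h\in\mathbb Q^n .
\]
Hence $\Gamma:=\{(x,v)\mid x\in\Omega,\ v\in\Lambda(x)^*\}$ is a Borel set with
convex sections. Apply Theorem~\ref{int} to $\Gamma$ and to the indicator
function of each nonempty set
\[
\Omega_{iS}:=\Omega\cap f_i^{-1}(S),\qquad i\in\N,\ S\in\mathcal S(\Theta_i).
\]
There are countably many such sets. Fix $v$ outside the union of the resulting
null sets, and fix $x\in\Omega$ with $v\in N_P(x;\Omega)\cap\Lambda(x)^*$.

{\em Step 2: interiority.} Put $A_i:=\nabla f_i(x)$ and
$T_i:=T(f_i(x);\Theta_i)$. Let $S_i$ and $W_i$ be given by Lemma~\ref{adm} at
the point $f_i(x)$, and let $E$ be the linear span of all the subspaces
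$A_i^*W_i$. If $h\in E^\perp$, then $A_ih\in W_i^\perp$ for all $i$. By
Lemma~\ref{adm}(a) it follows that $E^\perp\subset\Lambda(x)$, and so $v\in E$.
For the same reason,
\begin{equation}\label{inv}
\Psi_m(x,h)=\Psi_m(x,P_Eh),\qquad P_{W_i}A_ih=P_{W_i}A_iP_Eh
\quad\text{for all }h\in\R^n .
\end{equation}
Since $f_i$ is $C^{1,1}$, we have
\begin{equation}\label{taylor}
f_i(x+h)-f_i(x)=A_ih+O(\|h\|^2).
\end{equation}
Thus $A_i^*$ maps $N_P(f_i(x);S_i)$ into $N_P(x;\Omega_{iS_i})$, and therefore
\[
A_i^*W_i\subset\spn N_P(x;\Omega_{iS_i})=\aff N_P(x;\Omega_{iS_i}).
\]
We also have $v\in N_P(x;\Omega_{iS_i})$, because
$x\in\Omega_{iS_i}\subset\Omega$. By the choice of $v$, the cone $\Lambda(x)^*$
contains a neighborhood of $v$ in $v+A_i^*W_i$ for every $i$. Finitely many of
these subspaces span $E$, and $\Lambda(x)^*$ is convex. Hence $\Lambda(x)^*$
contains a neighborhood of $v$ in $E$. For nonzero $h\in E\cap\Lambda(x)$ and
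small $\eta>0$ we get $\la v+\eta h,h\ra\le0$, and so $\la v,h\ra<0$.

{\em Step 3: selection of finitely many constraints.} By Step~2, the increasing
open sets $\{h\mid\la v,h\ra+1/m<\Psi_m(x,h)\}$ cover the unit sphere of $E$. So
one of them covers it. By homogeneity, \eqref{inv}, and $v\in E$, for this $m$
we have
\begin{equation}\label{sharp}
\la v,h\ra+\tfrac1m\|P_Eh\|\le\Psi_m(x,h)\quad\text{for all }h\in\R^n .
\end{equation}
If $E=\{0\}$, this inequality is trivial. It shows that $v$ is a subgradient of
$\Psi_m(x,\cdot)$ at the origin. The sum and chain rules for Lipschitz functions
and the formula for subgradients of distance functions
\cite[10.9, 10.6, 8.53]{RW}, together with \eqref{tne}, now give \eqref{sum}.

{\em Step 4: from tangent cones back to the sets.} Choose $\ve\in(0,1]$ with
$\ve m^2\sum_{i\le m}\|A_i\|\le1$. For $i\le m$ and small $h$,
Lemma~\ref{adm}(b), \eqref{taylor}, and \eqref{inv} yield
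\[
\dist(A_ih;T_i)\le2r_i(x+h)+\ve\|A_i\|\,\|P_Eh\|+O(\|h\|^2).
\]
Substitute this into \eqref{sharp}. The terms with $\|P_Eh\|$ are absorbed by
the left-hand side, and we are left with
\[
\la v,h\ra\le2m\sum_{i=1}^mr_i(x+h)+O(\|h\|^2).
\]
This is \eqref{proxpen} with $K=2m$. \qed

\section{Applications to Semi-Infinite Programming}

We return to problem \eqref{P}. Let $\ph\colon\R^n\to\R$ be locally Lipschitz
with an admissible epigraph. For this set the lower limit in \eqref{dT} is a
limit. Consequently $\ph$ has directional derivatives $\ph'(x;h)$, and the
tangent cone to $\epi\ph$ at $(x,\ph(x))$ is $\epi\ph'(x;\cdot)$.

\begin{Theorem}\label{main}{\bf (finite reduction for almost all costs).} Assume
{\rm(H)}, and let $\ph$ be locally Lipschitz with an admissible epigraph. For
almost every $v\in\R^n$ and for every local minimizer $\ox$ of \eqref{P}, the
following are equivalent.

{\bf (a)} $\ph'(\ox;h)\ge\la v,h\ra$ for all $h\in\Lambda(\ox)$.

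{\bf (b)} The growth condition \eqref{growth} holds for some finite set
$I\subset\N$ and some $K,c>0$.

\smallskip\noindent Both properties hold if the system has the CHIP at $\ox$,
and they imply the next one.

{\bf (c)} There are a set $J\subset\N$ with $|J|\le n$ and normals
$w_i\in N(f_i(\ox);\Theta_i)$, $i\in J$, such that the vectors
$\nabla f_i(\ox)^*w_i$ are linearly independent and
\[
v\in\partial\ph(\ox)+\sum_{i\in J}\nabla f_i(\ox)^*w_i .
\]
Suppose in addition that $\epi\ph$ and all the sets $\Theta_i$ are prox-regular.
Then {\rm(a)}, {\rm(b)}, and {\rm(c)} are equivalent to each other and to the
asymptotic condition
\begin{equation}\label{asym}
v\in\partial\ph(\ox)+\cl\Big\{\sum_{i\in I}\nabla f_i(\ox)^*w_i\;\Big|\;
w_i\in N\big(f_i(\ox);\Theta_i\big),\ I\subset\N\text{ finite}\Big\}.
\end{equation}
In this case \eqref{growth} holds with $I=J$ for every set $J$ as in {\rm(c)},
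and hence with $|I|\le n$.
\end{Theorem}
{\bf Proof.} We may assume that $\Omega\ne\emptyset$. Consider in $\R^{n+1}$ the
system
\[
(x,\beta)\in\epi\ph,\qquad f_i(x)\in\Theta_i,\quad i\in\N .
\]
It satisfies (H). Let $\widetilde\Omega$ be its feasible set, and let
$\widetilde Z$ be its null set from Theorem~\ref{normals}. Put
$Z_0:=\{v\mid(v,-1)\in\widetilde Z\}$. The mapping $(v,t)\mapsto t(v,-1)$ is a
diffeomorphism of $\R^n\times(0,\infty)$ onto an open half-space, and it sends
$Z_0\times(0,\infty)$ into $\widetilde Z$. Hence $Z_0$ is null. Add to $Z_0$ the
null sets of Theorem~\ref{transfer} for the countably many pairs
\[
G:=\ph+\delta_\Omega,\qquad F_{IK}:=\ph+K\sum_{i\in I}r_i,\qquad
I\subset\N\text{ finite},\ K\in\N .
\]
Fix $v$ outside this union, and let $\ox$ be a local minimizer of \eqref{P}. By
the choice of $v$,
\begin{equation}\label{key}
v\in\partial_PF_{IK}(\ox)\quad\Longrightarrow\quad
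\eqref{growth}\text{ holds with these }I,K\text{ and some }c>0 .
\end{equation}

Local minimality and the Lipschitz property give $\ph'(\ox;h)\ge\la v,h\ra$ for
all $h\in T(\ox;\Omega)$. Thus the CHIP implies (a). For $h\in\Lambda(\ox)$ we
have $r_i(\ox+th)=o(t)$ by the first assertion of Lemma~\ref{adm}. Thus (b) also
implies (a).

Now assume (a), and put $\tilde x:=(\ox,\ph(\ox))$. This point locally maximizes
$\la(v,-1),\cdot\ra$ on $\widetilde\Omega$, so
$(v,-1)\in N_P(\tilde x;\widetilde\Omega)$. The linearized cone at $\tilde x$ is
\[
\big\{(h,\beta)\;\big|\;h\in\Lambda(\ox),\ \beta\ge\ph'(\ox;h)\big\},
\]
and (a) says that $(v,-1)$ belongs to its polar. Hence Theorem~\ref{normals}
applies. Evaluate the inequality expressed by \eqref{proxpen} at the points
$(x,\ph(x))$. The distance to $\epi\ph$ vanishes there, and
$\|(x,\ph(x))-\tilde x\|=O(\|x-\ox\|)$. We obtain
$v\in\partial_PF_{IK}(\ox)$ for some $I$ and $K$, and (b) follows from
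\eqref{key}.

In the representation \eqref{sum} of $(v,-1)$, only the normal to $\epi\ph$ can
have a nonzero last component. This normal is therefore $(x^*,-1)$ with
$x^*\in\partial\ph(\ox)$, and $v-x^*$ is a finite sum of vectors
$\nabla f_i(\ox)^*w_i$. By Carath\'eodory's theorem for cones, $v-x^*$ is a
positive combination of linearly independent vectors among them. Rescaling the
corresponding $w_i$ gives (c).

Finally, let the data be prox-regular. Clearly (c) implies \eqref{asym}. Every
$x^*\in\partial\ph(\ox)$ is now a proximal subgradient, by \eqref{pr} and the
Lipschitz property of $\ph$. Hence $\la x^*,h\ra\le\ph'(\ox;h)$ for all $h$.
Every vector of the closure in \eqref{asym} belongs to $\Lambda(\ox)^*$. So
\eqref{asym} implies (a).

Let $J$ and $w_i$ be as in (c). Applying \eqref{pr} to a nearest point of
$\Theta_i$ to $f_i(x)$ and using \eqref{taylor}, we get
\[
\la\nabla f_i(\ox)^*w_i,x-\ox\ra\le\|w_i\|\,r_i(x)+O(\|x-\ox\|^2),\quad i\in J .
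\]
Thus $v\in\partial_PF_{JK}(\ox)$ for large $K$, and \eqref{key} gives
\eqref{growth} with $I=J$. \qed

The first consequence is global. Put
$\Omega^m:=\bigcap_{i\le m}f_i^{-1}(\Theta_i)$.

\begin{Corollary}\label{trunc}{\bf (finite convergence of truncations).} Under
the assumptions of Theorem~{\rm\ref{main}}, let $\Omega\ne\emptyset$ and let the
CHIP hold at every point of $\Omega$. Suppose that for some $m_0$ either
$\Omega^{m_0}$ is bounded or $\ph(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in
$\Omega^{m_0}$. Then for almost every $v$ problem \eqref{P} has a unique global
solution. This point is also the unique global minimizer of $\ph_v$ on
$\Omega^m$ for all sufficiently large $m$, depending on $v$.
\end{Corollary}
{\bf Proof.} The sublevel sets of $\ph_v$ in $\Omega^{m_0}$ are compact, so
solutions exist for all $v$. They are subgradients at $v$ of the finite convex
function $(\ph+\delta_\Omega)^*$. Hence the solution $\ox$ is unique for almost
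every $v$. By Theorem~\ref{main}, for almost every $v$ there are $m_1$ and an
open set $U\ni\ox$ such that $\ox$ is the unique minimizer of $\ph_v$ on
$\Omega^{m_1}\cap U$. For $m\ge m_0$ the sets
\[
\big\{x\in\Omega^m\setminus U\;\big|\;\ph_v(x)\le\ph_v(\ox)\big\}
\]
are compact and decreasing, and their intersection is empty. So they are empty
for all large $m$. \qed

Take $\ph=\frac12\|\cdot\|^2$ and a countable system of admissible sets in
$\R^n$ that has the CHIP at every point of its nonempty intersection $\Omega$.
Then almost every $v\in\R^n$ has the same nearest point $\ox$ in $\Omega$ as in
some finite subintersection, and $v-\ox$ is a sum of limiting normals at $\ox$
to at most $n$ of the sets. In this sense the CHIP implies the normal cone
inclusion in the {\em strong CHIP} of \cite{MP2} almost everywhere.

For smooth inequalities the finite subproblem is nondegenerate in the classical
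sense, although the full system may be highly degenerate.

\begin{Corollary}{\bf (nondegenerate subproblems for inequality constraints).}
Let $\ph$ and $g_i$, $i\in\N$, be $C^2$ functions on $\R^n$. For almost every
$v$ the following holds. Let $\ox$ be a local minimizer of $\ph_v$ subject to
$g_i(x)\le0$, $i\in\N$, at which the Abadie condition or merely \eqref{asym} is
satisfied. Then $\ox$ is a strict local minimizer subject to at most $n$ of the
constraints. For this subproblem the linear independence condition, strict
complementarity, and the second-order sufficient condition hold at $\ox$.
\end{Corollary}
{\bf Proof.} Apply Theorem~\ref{main} with $f_i=g_i$ and
$\Theta_i=(-\infty,0]$, and take $I=J$. By (c), the constraints in $J$ are
active, their gradients are linearly independent, and their multipliers $w_i$
are positive. The Lagrangian $\ph_v+\sum_{i\in J}w_ig_i$ has zero gradient at
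$\ox$ and coincides with $\ph_v$ on the manifold defined near $\ox$ by $g_i=0$,
$i\in J$. By \eqref{growth}, its Hessian is positive definite on the tangent
space to this manifold. \qed

For countable compact index sets, one further scalar parameter removes the need
for any qualification condition. This is the type of problem for which
multipliers were obtained in \cite{BDDR}. We use Clarke's observation
\cite{Cla} that a monotone value function is calm almost everywhere.

\begin{Theorem}\label{nocq}{\bf (finite reduction without qualification
conditions).} Let $\mathcal T$ be a nonempty countable compact metric space. Let
$\ph$ and $g_t$, $t\in\mathcal T$, be $C^{1,1}$ functions on $\R^n$ such that
$g_t(x)$ and $\nabla g_t(x)$ are continuous in $(t,x)$. Then for almost every
$r\in\R$ there is a null set $Z_r\subset\R^n$ with the following property. For
$v\notin Z_r$, every local minimizer of $\ph_v$ subject to $g_t(x)\le r$,
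$t\in\mathcal T$, satisfies \eqref{growth} with at most $n$ of these
constraints.
\end{Theorem}
{\bf Proof.} By the prox-regular case of Theorem~\ref{main}, it suffices to
verify (a). Put $g:=\max_tg_t$, and for a closed rational ball $B$ let
\[
\mu_B(v,r):=\inf\big\{\ph_v(x)\;\big|\;x\in B,\ g(x)\le r\big\}.
\]
This function is l.s.c., and it is nonincreasing in $r$. Let $R$ be the Borel
set of pairs $(v,r)$ such that, for some $B$,
\[
\mu_B(v,r)<\infty\quad\text{and}\quad
\inf_{j\in\N}\,j\big[\mu_B(v,r+1/j)-\mu_B(v,r)\big]=-\infty .
\]
Monotone functions are differentiable almost everywhere, so $R$ is null by
Fubini's theorem. For almost every $r$ we thus have $(v,r)\notin R$ for almost
every $v$.

Fix such a pair and a local minimizer $\ox$. Choose $B$ with $\ox$ in its
interior and $\ph_v(\ox)=\mu_B(v,r)$. By monotonicity there is $M\ge0$ with
$\mu_B(v,r+s)\ge\mu_B(v,r)-Ms$ for $0\le s\le1$. Hence
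\[
\ph_v(x)\ge\ph_v(\ox)-M\max\{g(x)-r,0\}\quad\text{for all }x\text{ near }\ox .
\]
For $h\in\Lambda(\ox)$, the formula for the directional derivative of a maximum
gives $\max\{g(\ox+sh)-r,0\}=o(s)$ as $s\downarrow0$. This yields (a). \qed

We finish by showing what happens when the assumptions of Theorem~\ref{main} are
relaxed.

\begin{Example}{\bf (role of the assumptions).}
\end{Example}

{\bf (i) The exceptional set may be nonempty.} Take $\ph=0$ and the constraints
$x_1+ix_2\le0$, $i\in\N$, from \cite[Example~4.8]{MP2}. The CHIP holds at the
origin, which solves \eqref{P} for $v=(0,1)$. It does not solve any finite
subproblem locally, because the ray through $(-m,1)$ satisfies the first $m$
constraints.

\smallskip
{\bf (ii) Countability is needed for the reduction, and (a) is not automatic.}
Describe the unit disc in $\R^2$ by all its supporting half-planes, and let
$\ph=-\frac12\|\cdot\|^2$. The CHIP holds everywhere, and for $v\ne0$ the
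solution is $\ox=v/\|v\|$. Under finitely many of the constraints, the tangent
line to the circle at $\ox$ is feasible near $\ox$. On this line $\ph_v$ has a
strict maximum at $\ox$. Thus (b) fails for every $v\ne0$. A countable dense
family of these half-planes describes the same disc and satisfies (H). For it
(b) still fails, and (a) fails whenever no constraint is active at $\ox$.

\smallskip
{\bf (iii) Countability is needed for the multipliers.} In $\R^3$ take the plane
$\{x_3=0\}$ and the semialgebraic sets
\[
\Omega_t:=\big\{x\;\big|\;x_2^2\le(x_1-t)x_3+(x_1-t)^4\big\},\qquad t\in\R .
\]
Their intersection is the $x_1$-axis. The point $\ox=(t,0,0)$ is interior to
$\Omega_s$ for $s\ne t$, and $T(\ox;\Omega_t)\subset\{h\mid h_2^2\le h_1h_3\}$.
So the CHIP holds everywhere. For $\ph=\frac12\|\cdot\|^2$ the solution is $\ox$
with $t=v_1$, and multipliers exist only if
$(0,v_2,\beta)\in N(\ox;\Omega_t)$ for some $\beta$.

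Suppose that this holds with $v_2\ne0$. The set $\Omega_t$ contains the lines
through $\ox$ with directions $(1,0,0)$, $(0,0,1)$, and $(1,1,1)$, so
$N_P(\ox;\Omega_t)=\{0\}$. Write $u:=x_1-t$. The vector $(0,v_2,\beta)$ must
then be a limit of positive multiples of the gradients $(-x_3-4u^3,\,2x_2,\,-u)$
at boundary points $x\to\ox$ with $x\ne\ox$. This forces $x_2\ne0$,
$x_3+4u^3=o(x_2)$, and $u=O(x_2)$. Hence $x_2^2=u(x_3+u^3)=o(x_2^2)$, which is
impossible. Thus (c) fails whenever $v_2\ne0$.

\smallskip
{\bf (iv) The class $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ with
$\alpha<1$.} Fix $0<\alpha<s<1$ and put $\lambda:=2^{-1/s}<1/2$. Let
$\mathcal C\subset[0,1]$ be the Cantor set obtained by keeping, at each step,
the two end intervals of relative length $\lambda$. Its Cantor function
$\kappa$, extended by constants to $\R$, is H\"older continuous with exponent
$s$. Put $\theta(t):=\int_0^t\kappa$. On each bounded gap $(a,b)$ of
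$\mathcal C$ define
\[
\psi(t):=(b-a)^{1+\alpha}\sin^2\frac{\pi(t-a)}{b-a},
\]
and let $\psi:=0$ elsewhere. Then $\psi$ is $C^{1,\alpha}$ and $\psi=\psi'=0$ on
$\mathcal C$. The $C^{1,\alpha}$ constraints
\[
\theta(x_1)-\psi(x_1)/i-x_2\le0,\qquad i\in\N,
\]
describe the convex set $\epi\theta$.

Let $\ph=0$, and let $v$ be a positive multiple of $(\sigma,-1)$ with
$0<\sigma<1$. Choose $t\in\mathcal C$ with $\kappa(t)=\sigma$. The point
$\ox=(t,\theta(t))$ is a solution. The CHIP holds there, since all the
constraints have the gradient $(\sigma,-1)$. Let $t_j$ be the midpoint of the
interval of generation $j$ that contains $t$. The points
$y_j:=(t_j,\theta(t_j)-\psi(t_j)/m)$ tend to $\ox$ and satisfy the first $m$
constraints. For large $j$,
\[
\big\la(\sigma,-1),y_j-\ox\big\ra\ge
\frac{(1-2\lambda)^{1+\alpha}}{m}\,\lambda^{j(1+\alpha)}
-O\big(\lambda^{j(1+s)}\big)>0 .
\]
So for an open set of vectors $v$, this solution is not a local minimizer of any
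finite subproblem. Regarding the constraints as sets shows also that
admissibility cannot be dropped.

\smallskip
{\bf (v) Without prox-regularity, $|I|$ has no bound in terms of $n$.} For
$l\ge3$, cover $\R^2\setminus\{0\}$ by $2l$ open sectors of angle $2\pi/l$ with
vertex at the origin. Their complements are semialgebraic cones with
intersection $\{0\}$, and the CHIP holds at the origin. Let $\ph=0$ and
$v\ne0$. The origin is a local minimizer of a subproblem only if its sectors
cover the half-plane $\{x\mid\la v,x\ra>0\}$. This requires at least $l/2$
constraints, although for almost every $v$ two constraints suffice to carry the
multipliers in (c).

\begin{thebibliography}{99}\small

\bibitem{BDDR} L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford, Sard
theorems for Lipschitz functions and applications in optimization,
{\em Israel J. Math.} 212 (2016), 757--790.

\bibitem{BBT} H. H. Bauschke, J. M. Borwein and P. Tseng, Bounded linear
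regularity, strong CHIP, and CHIP are distinct properties,
{\em J. Convex Anal.} 7 (2000), 395--412.

\bibitem{Bor} J. M. Borwein, Direct theorems in semi-infinite convex
programming, {\em Math. Program.} 21 (1981), 301--318.

\bibitem{CD} L. Caravenna and S. Daneri, The disintegration of the Lebesgue
measure on the faces of a convex function, {\em J. Funct. Anal.} 258 (2010),
3604--3661.

\bibitem{Cla} F. H. Clarke, A new approach to Lagrange multipliers,
{\em Math. Oper. Res.} 1 (1976), 165--174.

\bibitem{vdD} L. van den Dries, {\em Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal
structures, {\em Duke Math. J.} 84 (1996), 497--540.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing
behavior in semialgebraic optimization, {\em SIAM J. Optim.} 26 (2016),
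513--534.

\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex
optimization, {\em Proc. Amer. Math. Soc.} 139 (2011), 2519--2527.

\bibitem{EG} L. C. Evans and R. F. Gariepy, {\em Measure Theory and Fine
Properties of Functions}, CRC Press, 1992.

\bibitem{HK} R. Hettich and K. O. Kortanek, Semi-infinite programming: theory,
methods, and applications, {\em SIAM Rev.} 35 (1993), 380--429.

\bibitem{Hir} H. Hironaka, Normal cones in analytic Whitney stratifications,
{\em Publ. Math. IH\'ES} 36 (1969), 127--138.

\bibitem{Lar} D. G. Larman, On a conjecture of Klee and Martin for convex
bodies, {\em Proc. London Math. Soc.} 23 (1971), 668--682.

\bibitem{Lev} V. L. Levin, Application of E. Helly's theorem to convex
programming, problems of best approximation and related questions,
{\em Math. USSR-Sb.} 8 (1969), 235--247.

\bibitem{MN} B. S. Mordukhovich and T. T. A. Nghia, Constraint qualifications
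and optimality conditions for nonconvex semi-infinite and infinite programs,
arXiv:1103.3862.

\bibitem{MPA} B. S. Mordukhovich and P. P\'erez-Aros, New extremal principles
with applications to stochastic and semi-infinite programming,
arXiv:1911.10850.

\bibitem{MP1} B. S. Mordukhovich and H. M. Phan, Tangential extremal principles
for finite and infinite systems of sets, I: Basic theory, arXiv:1101.4178.

\bibitem{MP2} B. S. Mordukhovich and H. M. Phan, Tangential extremal principles
for finite and infinite systems of sets, II: Applications to semi-infinite and
multiobjective optimization, arXiv:1101.4176.

\bibitem{RW} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis},
Springer, 1998.

\bibitem{San} M. Santilli, Fine properties of the curvature of arbitrary closed
sets, {\em Ann. Mat. Pura Appl.} 199 (2020), 1431--1456.

\bibitem{SR} J. E. Spingarn and R. T. Rockafellar, The generic nature of
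optimality conditions in nonlinear programming, {\em Math. Oper. Res.} 4 (1979),
425--430.

\bibitem{WTY} Z. Wei, M. Th\'era and J.-C. Yao, Subtransversality and strong
CHIP of closed sets in Asplund spaces, arXiv:2309.03408.

\end{thebibliography}
\end{document}
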